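\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{Ass}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\renewcommand{\P}{\mathbb P}
\newcommand{\PX}{\mathbb P_{\mathbf X}}
\newcommand{\E}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\kl}{\mathsf k}
\newcommand{\ch}{\mathsf c}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\DeclareMathOperator{\var}{Var}

\begin{document}

\title[The exact price of adaptation in heavy-tailed regression]{On the exact price of adaptation in non-parametric regression with heavy-tailed noise}
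\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study deviation bounds for the estimation of a Lipschitz regression function on $\R^d$ when nothing more than a bounded conditional variance is asked of the noise. Ben-Hamou and Guyader found the optimal order of these bounds, with estimators tuned to the variance and to the design, and left adaptation open. We construct an estimator that needs neither parameter and prove that its leading constant is the best possible. In contrast with mean estimation, an unknown variance has a price: it multiplies the required sample size by an explicit factor $K_d\in(2^{d-1},2^d)$. We also show that adaptation to the design is free, that independence from the confidence level costs exactly a factor $2^d$, and that no estimator adapts to both the variance and the confidence level.
\end{abstract}

\maketitle

\section{Introduction}

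\subsection{Setting and main results}

We observe a sample $\cD_n=((X_i,Y_i))_{1\le i\le n}$ of independent copies of a pair $(X,Y)\in\R^d\times\R$ with law $Q$, where $d\geq1$ and
\[
Y=r(X)+\varepsilon\,,\qquad \E[\varepsilon\mid X]=0\,.
\]
The aim is to estimate the function $r$. We write $\mu$ for the law of $X$, $S$ for its support, and $\cB(x,u)$ for the closed Euclidean ball with center $x$ and radius $u$. The model is that of Ben-Hamou and Guyader~\cite{BG}.

\begin{Ass}\label{ass}
Given $\rho,\sigma>0$, the law $Q$ belongs to $\cF_{\rho,\sigma}$ when:
\begin{enumerate}
\item[(i)] $S$ has diameter $D\in(0,\infty)$, and $\mu(\cB(x,u))\ge\rho u^d$ for $x\in S$ and $0<u\le D$;
\item[(ii)] $\var(\varepsilon\mid X=x)\le\sigma^2$ for $x\in S$;
\item[(iii)] $r$ is $1$-Lipschitz.
\end{enumerate}
\end{Ass}

It is shown in~\cite{BG} that the smallest error which can be guaranteed over $\cF_{\rho,\sigma}$ with probability $1-\delta$ is of order $(\sigma^2\ln(1/\delta)/(\rho n))^{1/(d+2)}$. Their Theorem~1 is a lower bound of this order, and their inequality~(2) is an upper bound for median-of-means estimates. The constants do not match, and the estimates depend on $\rho$, $\sigma$ and $\delta$. The authors remove the dependence on $\delta$ when $\rho$ and $\sigma$ are known, and they leave adaptation to $\rho$ and $\sigma$ as an open question.

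We determine which of the three parameters can be dispensed with, and the exact constant in each case. Set $q=1/(d+2)$, $\gamma=(d+1)(d+2)$, and
\[
\tau_K(\sigma,\ell):=\left(K\,\frac{\gamma\sigma^2\ell}{\rho n}\right)^{\frac1{d+2}},\qquad
n_{\rho,\sigma}:=n\min\left\{\rho\sigma^d,\ \frac1{\rho^{2/d}\sigma^2}\right\}.
\]
With this normalization, the sample size needed for a given accuracy is proportional to $K$. We work in the range where $\ln(1/\delta)$ is at most a small multiple of $n_{\rho,\sigma}$. Up to constants, it is the range of the nearest neighbors bounds in~\cite{BG}.

For distinct $v_1,v_2>0$, let
\[
\ch(v_1,v_2):=\max_{0\le\alpha\le1}\left\{(1-\alpha)v_1+\alpha v_2-v_1^{1-\alpha}v_2^{\alpha}\right\},\qquad
V(v_1,v_2):=\frac{(v_2-v_1)^2}{8\,\ch(v_1,v_2)}\,,
\]
and let $V(v,v):=v$. The quantity $\ch(v_1,v_2)$ is the Chernoff information between the Poisson laws with means $v_1$ and $v_2$. Define
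\begin{equation}\label{eq:Kd}
K_d:=\sup_{0<s<1}\ V(s,1)\left(\frac{2}{1+s^{1/(d+2)}}\right)^{d+2}.
\end{equation}
We will see that $2^{d-1}<K_d<2^d$. Numerically, $K_1\approx1.34$, $K_2\approx2.44$ and $K_3\approx4.65$. Our main result is the following bound, together with the optimality of $K_d$ in Theorem~\ref{thm:lower}(b).

\begin{theorem}\label{thm:main}
For every $\eta>0$ there is a constant $C=C(d,\eta)\ge1$ with the following property. Let $n\ge1$, $\delta\in(0,1)$ and $\ell=\ln(C/\delta)$. There is an estimate $\hat r_n$, depending on $d$, $\eta$ and $\delta$ but neither on $\rho$ nor on $\sigma$, such that, with $K=K_d$,
\begin{equation}\label{eq:main}
\P\Big(|\hat r_n(x)-r(x)|>(1+\eta)\,\tau_K(\sigma,\ell)\Big)\le\delta
\end{equation}
for all $\rho,\sigma$ with $C\ell\le n_{\rho,\sigma}$, all $Q\in\cF_{\rho,\sigma}$ and all $x\in S$.
\end{theorem}

The same method applies when $\sigma$ is known.

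\begin{theorem}\label{thm:known}
For a suitable $C=C(d,\eta)$, and under the conditions of Theorem~\ref{thm:main}:
\begin{enumerate}
\item[(a)] an estimate depending on $\sigma$ and $\delta$, but not on $\rho$, satisfies \eqref{eq:main} with $K=1$;
\item[(b)] an estimate depending on $\sigma$, but neither on $\rho$ nor on $\delta$, satisfies \eqref{eq:main} with $K=2^d$, for every $\delta$ such that $C\ln(C/\delta)\le n_{\rho,\sigma}$.
\end{enumerate}
\end{theorem}

None of these constants can be lowered, even by an estimate that knows $\rho$. Fix $\rho$ and $n$, and call an estimate \emph{$K$-accurate at $(\sigma,\ell)$} if
\[
\P\big(|\hat r_n(x)-r(x)|>\tau_K(\sigma,\ell)\big)\le e^{-\ell}\qquad\text{for all }Q\in\cF_{\rho,\sigma}\text{ and }x\in S\,.
\]
Call it \emph{$K$-accurate on average} if this holds with $x$ replaced by $X\sim\mu$ independent of $\cD_n$. This weaker requirement is the one considered in Theorem~1 of~\cite{BG}.

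\begin{theorem}\label{thm:lower}
Let $K>0$. In each case below there are $\kappa,\vartheta\in(0,1]$ and $C\geq1$, depending only on $d$ and $K$, such that, whenever $C\le\ell\le n_{\rho,\sigma}/C$, no estimate is $K$-accurate both at $(\kappa\sigma,\ell)$ and at $(\sigma,\vartheta\ell)$:
\begin{enumerate}
\item[(a)] $K<1$, and then one can take $\kappa=\vartheta=1$;
\item[(b)] $K<K_d$, and then one can take $\vartheta=1$;
\item[(c)] $K<2^d$, and then one can take $\kappa=1$;
\item[(d)] $K$ is arbitrary.
\end{enumerate}
In cases (a) and (c), the conclusion also holds for accuracy on average. It does so in cases (b) and (d) under the additional condition
\begin{equation}\label{eq:extra}
\ell\ge C\ln\left(\frac{n}{\rho^{2/d}\sigma^2\ell}\right).
\end{equation}
\end{theorem}

In the regime $1\ll\ln(1/\delta)\ll n_{\rho,\sigma}$, the optimal value of $K$ is therefore the following, whether $\rho$ is known or not.
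\[
\begin{array}{l|cc}
 & \text{estimate tuned to }\delta & \text{estimate independent of }\delta\\ \hline
\sigma\text{ known} & 1 & 2^d\\
\sigma\text{ unknown} & K_d & +\infty
\end{array}
\]
For example, when $d=1$, the constant in front of $(\sigma^2\ln(1/\delta)/(\rho n))^{1/3}$ is placed between $0.58$ and $7.8$ in~\cite{BG}, with all parameters known. Its exact value is $6^{1/3}\approx1.82$, and it becomes $(6K_1)^{1/3}\approx2.01$ when $\sigma$ is unknown.

\begin{remark}
The constant $K_d$ cannot be improved in Theorem~\ref{thm:main} even if $x$ is replaced by $X$. Indeed, the estimate has to work for all $\sigma$. If we choose $\sigma$ so that $n/(\rho^{2/d}\sigma^2\ell)$ is a large constant, all the conditions of Theorem~\ref{thm:lower}, including \eqref{eq:extra}, hold as soon as $\ell$ and $n/\ell$ are large. For fixed $\rho$ and $\sigma$, condition \eqref{eq:extra} asks that $\ell$ be at least a multiple of $\ln n$. We do not determine the best constant on average for smaller $\ell$ when $\sigma$ is confined to a fixed interval.
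\end{remark}

\begin{remark}
The estimate of Theorem~\ref{thm:main} also has a guarantee outside the range $C\ell\le n_{\rho,\sigma}$. Suppose only that $C\ell\le n$. If $n\rho\sigma^d<C\ell$, increase $\sigma$ until equality holds. If $n\rho^{-2/d}\sigma^{-2}<C\ell$, decrease $\rho$ until equality holds. Both operations enlarge the class and lead to $n_{\rho,\sigma}=C\ell$. Hence, for all $\rho,\sigma>0$ and some $C'=C'(d,\eta)$, with probability at least $1-\delta$,
\[
|\hat r_n(x)-r(x)|\le\max\left\{(1+\eta)\tau_{K_d}(\sigma,\ell),\ C'\Big(\frac{\ell}{\rho n}\Big)^{1/d},\ C'\sigma\sqrt{\frac\ell n}\right\}.
\]
\end{remark}

\subsection{Related work}

The closest work is~\cite{BG}. For Gaussian noise, exact minimax large deviations in Lipschitz regression go back to Korostelev~\cite{Kor}, see also~\cite{KL}, and the role of the triangular kernel is explained by optimal recovery~\cite{Don}. The value $K=1$ is the one that this theory suggests, and we include it as the benchmark against which adaptation is measured. Local estimates are analyzed under sub-Gaussian noise in~\cite{BPS}, and adaptation to the design under Gaussian noise in~\cite{Gai}. The adaptive robust estimates of~\cite{CL,RRC} allow heavy tails, but they aim at a center of symmetry or at a location parameter such as a quantile, rather than at the mean of a skewed noise. The recent paper~\cite{LN} treats heavy tails for the $L_2$ loss. To our knowledge, the other three entries of the table are new.

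Several ideas come from mean estimation. Catoni~\cite{Cat} reached the Gaussian constant for known variance, using an influence function that lies between the logarithms of two quadratic polynomials. Van Parys and Zwart~\cite{PZ} derive optimal functions of this type by convex duality, for a given moment bound. Our Lemma~\ref{lem:psi} is a version of Catoni's function for two different variance bounds. Lee and Valiant~\cite{LV} proved that, for the mean, an unknown variance costs nothing at first order. Theorem~\ref{thm:lower}(b) shows that this fails for regression in every dimension. Devroye, Lerasle, Lugosi and Oliveira~\cite{DLLO} constructed $\delta$-independent mean estimates for known variance, and used Poisson laws to exclude them for unknown variance. Theorem~\ref{thm:lower}(d) is the regression counterpart of the latter result. Two-point laws are known to minimize various divergences under constraints on means and variances~\cite{Nis}. Degenne and Mathieu~\cite{DM} combine such laws with the classical change of measure through a third distribution, as we do in Section~\ref{sec:lower}.

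Finally, adaptation by pairwise comparisons originates with Lepski~\cite{Lep}, and Cai and Low~\cite{CaiLow} showed how pairs of classes govern the adaptive estimation of linear functionals. Our way of merging a matrix of estimates by a minimum of maxima is borrowed from Juditsky and Nemirovski~\cite{JN}. Their bound involves the logarithm of the number of classes. We have infinitely many classes, and we avoid such a term by means of a second, polynomial, tail bound.

\subsection{Organization of the paper}

Section~\ref{sec:lower} describes the distributions behind Theorem~\ref{thm:lower}. Section~\ref{sec:base} introduces the base estimates and a data-driven substitute for $\rho$. These are assembled in Section~\ref{sec:sigma} for Theorems~\ref{thm:main} and~\ref{thm:known}(a), and in Section~\ref{sec:delta} for Theorem~\ref{thm:known}(b). The remaining proofs are in Section~\ref{sec:proofs}.

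\section{Lower bounds}\label{sec:lower}

We first record some properties of the constants. Let $\kl(w,v):=w\ln(w/v)-w+v$ be the Kullback--Leibler divergence between the Poisson laws with means $w$ and $v$.

\begin{lemma}\label{lem:const}
For $0<s<1$ and $w_s:=(1-s)/\ln(1/s)$, one has $\ch(s,1)=\kl(w_s,s)=\kl(w_s,1)$. Moreover $V(s,1)\to1$ as $s\to1$, $2^{d-1}<K_d<2^d$, and for all $v_1,v_2>0$,
\begin{equation}\label{eq:power}
V(v_1,v_2)\le K_d\left(\frac{v_1^q+v_2^q}{2}\right)^{d+2}.
\end{equation}
\end{lemma}

An exact constant requires a design for which Assumption~\ref{ass}(i) is tight in the interior of the support, so we put extra mass near the boundary. Define $A$ by $\rho A^d=1/(1+8^d)$, and let
\[
\mu:=\rho A^d\,\mathrm{Unif}(\cB(0,A))+(1-\rho A^d)\,\mathrm{Unif}(\{x:A/2\le\|x\|\le A\})\,.
\]
Every ball of radius $u$ contained in $\cB(0,A/2)$ has mass exactly $\rho u^d$.

Fix $s\in(0,1)$ and $0<h\le A/4$. Take points $a_1,\dots,a_M\in\cB(0,A/4)$ at mutual distances at least $2h$, let $B_j$ be the open ball with center $a_j$ and radius $h$, and set
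\[
g(x):=\sum_{j=1}^M(h-\|x-a_j\|)_+\,,\qquad p(x):=\frac{4g(x)^2}{(1-s)^2\sigma^2}\,,\qquad I:=\frac{2\rho nh^{d+2}}{\gamma\sigma^2}\,.
\]
Each ball receives a positive label. Draw $X\sim\mu$. If $X$ lies in none of the balls, put $Y=0$. If $X=x$ lies in a ball with label $v$, put
\begin{equation}\label{eq:Y}
Y=\frac{2g(x)}{1-s}\left(\frac{Z}{p(x)}-\frac{1+s}2\right),\qquad Z\sim\mathrm{Bernoulli}(v\,p(x))\,,
\end{equation}
which makes sense when $h/\sigma$ is small. The conditional variance is at most $v\sigma^2$. The conditional mean is $-g(x)$ for $v=s$ and $+g(x)$ for $v=1$. Thus the same rare observations determine both the mean and the variance.

\begin{proposition}\label{prop:lower}
Let $v_1=s$, $v_2=1$, $w>0$, and $b_i>4\kl(w,v_i)/(1-s)^2$ for $i=1,2$. There are $c,C>0$, depending only on these numbers, such that the following holds if $h\le\sigma/C$ and $I\ge C$.
\begin{enumerate}
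\item[(i)] If all labels are in $\{s,1\}$, then $Q\in\cF_{\rho,\sigma}$. If they all equal $s$, then $Q\in\cF_{\rho,\sqrt s\sigma}$.
\item[(ii)] Fix $j$, and fix labels in $\{s,1\}$ on the balls other than $B_j$. Let $\P_i$ and $r_i$ be the law of the sample and the regression function when $B_j$ has label $v_i$. For every estimate, every $x\in B_j$ and all $t_1,t_2\geq 0$ with $t_1+t_2<2g(x)$,
\begin{equation}\label{eq:twopoint}
\sum_{i=1}^2e^{b_iI}\,\P_i\big(|\hat r_n(x)-r_i(x)|>t_i\big)\ge\frac12e^{cI}\,.
\end{equation}
\end{enumerate}
\end{proposition}

The four cases of Theorem~\ref{thm:lower} correspond to four choices of $(s,w)$, see Section~\ref{sec:proof-lower}.

\section{Asymmetric Catoni versions of kernel estimates}\label{sec:base}

For the upper bounds, we fix a point $x$ and write $\PX$ for the conditional probability given $X_1,\dots,X_n$. All tuning parameters may depend on $x,X_1,\dots,X_n$. For $h>0$, set
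\[
\omega_i:=(h-\|X_i-x\|)_+\,,\qquad W(h):=\sum_{i=1}^n\omega_i^2\,.
\]

\subsection{Two key lemmas}

For $\alpha_1,\alpha_2>0$ with $\alpha_1+\alpha_2=1$, let
\[
J_\alpha(v_1,v_2):=4\,\frac{\alpha_1v_1+\alpha_2v_2-v_1^{\alpha_1}v_2^{\alpha_2}}{(v_2-v_1)^2}\,,
\]
extended by continuity to $J_\alpha(v,v)=2\alpha_1\alpha_2/v$. Note that $\max_\alpha J_\alpha=1/(2V)$.

\begin{lemma}\label{lem:psi}
Let $v_1,v_2>0$ and $J=J_\alpha(v_1,v_2)$. There exist $\beta_1,\beta_2>0$ with $\beta_1v_1+\beta_2v_2=J$, and a continuous non-decreasing function $\psi$, such that for all $y\in\R$,
\[
e^{\psi(y)/\alpha_1}\le p_1(y):=1+\frac{Jy+\beta_1y^2}{\alpha_1}\,,\qquad
e^{-\psi(y)/\alpha_2}\le p_2(y):=1+\frac{-Jy+\beta_2y^2}{\alpha_2}\,.
\]
\end{lemma}

Our base estimate has a bandwidth $h$, two variance parameters $v_1,v_2>0$ and two levels $L_1,L_2\ge1$. Put $\tilde v_i=v_i+8h^2$. We call these parameters \emph{admissible} if one of the following conditions holds:
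\begin{align}
L_1=L_2=L\quad&\text{and}\quad W(h)\ge2L\,V(\tilde v_1,\tilde v_2)\,,\label{eq:A}\\
v_1=v_2\quad&\text{and}\quad W(h)\ge\tfrac12\tilde v_1\big(\sqrt{L_1}+\sqrt{L_2}\big)^2\,.\label{eq:B}
\end{align}
In the first case, let $\alpha$ maximize $J_\alpha(\tilde v_1,\tilde v_2)$. In the second, let $\alpha_1=\sqrt{L_2}/(\sqrt{L_1}+\sqrt{L_2})$. In both cases $J=J_\alpha(\tilde v_1,\tilde v_2)$ satisfies
\begin{equation}\label{eq:budget}
\alpha_1L_1+\alpha_2L_2\le JW(h)\,.
\end{equation}
With $\psi,\beta_1,\beta_2$ given by Lemma~\ref{lem:psi} for $(\tilde v_1,\tilde v_2)$, the base estimate is
\[
T:=\sup\Big\{z\in\R:\ \sum_{i=1}^n\psi\big(\omega_i(Y_i-z)\big)\ge\alpha_1L_1+(\beta_1\tilde v_1-J)W(h)\Big\}\in[-\infty,+\infty]\,.
\]
Its upper deviations are controlled under one variance bound, and its lower deviations under the other.

\begin{lemma}\label{lem:base}
Let $Q\in\cF_{\rho,\sigma}$ and $x\in S$. For admissible parameters,
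\begin{align*}
\PX(T>r(x)+h)&\le\min\{e^{-L_1},\,6\sigma^2/v_1\}\qquad\text{if }\sigma^2\le v_1\,,\\
\PX(T<r(x)-h)&\le\min\{e^{-L_2},\,6\sigma^2/v_2\}\qquad\text{if }\sigma^2\le v_2\,.
\end{align*}
\end{lemma}

\subsection{Adaptation to the design}

From now on $0<\eta\le1/(d+2)$. We will prove \eqref{eq:main} with a factor $1+O_d(\eta)$, which suffices since $\eta$ is arbitrary. For $L\ge1$, set
\[
\lambda:=e^{(d+2)\eta/2}\le2\,,\qquad m_L:=2^{d+6}\eta^{-(d+2)}L\,,\qquad n':=n/\gamma\,,
\]
and consider only values of $L$ with $2^dm_L\le n'$. The function $U(h):=W(h)/h^2$ is continuous and non-decreasing, and it tends to $n$ at infinity. Hence
\[
\hat a_L:=\sup\Big\{a>0:\ U\big((y/a)^{1/d}\big)\ge y\ \text{ for all }y\in[m_L,n']\Big\}
\]
belongs to $(0,+\infty]$. For $t>0$, let
\[
\nu_L(t):=\min\{\hat a_Lt^d,n'\}\,,\qquad f_L(t):=t^2\nu_L(t)\,.
\]
These functions are non-decreasing in $t$ and in $L$. Moreover $f_L^q$ is concave, being the minimum of $\hat a_L^qt$ and $(n't^2)^q$. Concavity is what allows us to use \eqref{eq:power} for an arbitrary design.

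\begin{lemma}\label{lem:design}
(i) If $\nu_L(t)\ge m_L$, then $W(t)\ge f_L(t)$.

(ii) There is $C_0=C_0(d,\eta)$ such that the following holds. Let $Q\in\cF_{\rho,\sigma}$, $x\in S$, $1\le L\le n_{\rho,\sigma}/C_0$, $1\le K\le2^d$ and $t_\star:=e^{2q\eta}\tau_K(\sigma,L)$. Then $2^dm_L\le n'$ and, with probability at least $1-2e^{-L}/\eta$,
\begin{equation}\label{eq:design}
\nu_L(t_\star)\ge2^dm_L\qquad\text{and}\qquad f_L(t_\star)\ge2K\sigma^2L\,.
\end{equation}
\end{lemma}

The estimates below are set to $0$ when their formula gives an infinite value, or when $n$ is too small for them to be defined. All suprema and infima involved can be taken over countable sets, so the estimates are measurable in $(x,\cD_n)$.

\section{Adaptation to the noise level}\label{sec:sigma}

Fix $L\ge1$ and $K\in\{1,K_d\}$. We use a geometric grid of candidate errors, and attach to each error $t$ the variance $v(t)$ for which it should be achieved:
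\[
t_j:=e^{j\eta}\,,\qquad\cJ:=\{j\in\Z:\nu_L(t_j)\ge m_L\}\,,\qquad v(t):=\frac{f_L(t)}{2KL}\,,\qquad h_{jk}:=\lambda\,\frac{t_j+t_k}2\,.
\]
The set $\cJ$ is non-empty, and $j\in\cJ$ implies $j+1\in\cJ$.

\begin{lemma}\label{lem:adm}
Let $j,k\in\cJ$, and suppose that $K=K_d$ or $j=k$. Then the bandwidth $h_{jk}$, the variances $(v(t_j),v(t_k))$ and the levels $(L,L)$ are admissible.
\end{lemma}

Let $T_{jk}$ be the corresponding base estimate, and take $K=K_d$. To keep the union bound summable, we only use pairs close to the diagonal. Let $R:=\lceil\eta^{-1}\ln(1/\eta)\rceil$ and associate with $(j,k)$ the pair
\[
(j',k'):=\big(\max\{j,k-R\},\ \max\{k,j-R\}\big)\,.
\]
With $u_j:=(1+\eta)\lambda t_j$, define
\begin{equation}\label{eq:estimate}
\hat r_n(x):=\inf_{j\in\cJ}\ \sup_{k\in\cJ}\ \Big\{T_{j'k'}+\frac{u_j-u_k}{2}\Big\}\,.
\end{equation}
Neither $\rho$ nor $\sigma$ enters this definition. When $\sigma$ is known, we take instead $K=1$ and
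\begin{equation}\label{eq:estimate-known}
\hat r_n(x):=T_{ii}\,,\qquad i:=\min\{j\in\cJ:v(t_j)\ge\sigma^2\}\,.
\end{equation}
The minimum exists because $v$ increases from $0$ to $+\infty$.

\begin{proposition}\label{prop:sigma}
There is $C_1=C_1(\eta)\ge e$ such that, if $Q\in\cF_{\rho,\sigma}$, $x\in S$ and $1\le L\le n_{\rho,\sigma}/C_0$, then the estimate \eqref{eq:estimate} with $K=K_d$, and the estimate \eqref{eq:estimate-known} with $K=1$, satisfy
\[
\P\Big(|\hat r_n(x)-r(x)|>\lambda e^{3\eta}\tau_K(\sigma,L)\Big)\le C_1e^{-(1-\eta)L}\,.
\]
\end{proposition}

Theorems~\ref{thm:main} and~\ref{thm:known}(a) follow with $L=\ln(C_1/\delta)/(1-\eta)$ and $C=\max\{C_1,2C_0\}$.

\section{Optimal $\delta$-independent estimators}\label{sec:delta}

Suppose that $\sigma$ is known. The indices now stand for confidence levels. Let $\cJ$ be the set of integers $j\ge1$ with $2^dm_j\le n'$, and redefine
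\[
t_j:=\min\big\{t>0:\ \nu_j(t)\ge2^dm_j\ \text{ and }\ f_j(t)\ge2^{d+1}\sigma^2j\big\}\,,\qquad h_{jk}:=\lambda\,\frac{t_j+t_k}2\,.
\]

\begin{proposition}\label{prop:delta}
For $j,k\in\cJ$, the bandwidth $h_{jk}$, the variances $(\sigma^2,\sigma^2)$ and the levels $(j+\eta^2k,\,k+\eta^2j)$ are admissible. Let $T_{jk}$ be the corresponding base estimate, and let
\[
\hat r_n(x):=\min_{j\in\cJ}\ \max_{k\in\cJ}\ \Big\{T_{jk}+\lambda\,\frac{t_j-t_k}2\Big\}\,.
\]
For all $\rho>0$, $Q\in\cF_{\rho,\sigma}$, $x\in S$ and all integers $1\le i\le n_{\rho,\sigma}/C_0$,
\[
\P\Big(|\hat r_n(x)-r(x)|>\lambda e^{\eta}\tau_{2^d}(\sigma,i)\Big)\le4\eta^{-2}e^{-i}\,.
\]
\end{proposition}

Theorem~\ref{thm:known}(b) follows with $i=\lceil\ln(4\eta^{-2}/\delta)\rceil$ and $C=\max\{4e\eta^{-2},C_0\}$.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs from Section~\ref{sec:lower}}\label{sec:proof-lower}

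\begin{proof}[Proof of Lemma~\ref{lem:const}]
The concave function $\alpha\mapsto(1-\alpha)s+\alpha-s^{1-\alpha}$ vanishes at $0$ and $1$, and it is maximal when $s^{1-\alpha}=w_s$. Its value there is $(1-\alpha)\kl(w_s,s)+\alpha\kl(w_s,1)$. Since $\kl(w_s,s)-\kl(w_s,1)=w_s\ln(1/s)-(1-s)=0$, the first claim follows. As $s\to1$, we have $1-w_s\sim(1-s)/2$, so $\ch(s,1)\sim(1-s)^2/8$ and $V(s,1)\to1$.

The function maximized in \eqref{eq:Kd} is
\[
\phi(s)=\frac{2^{d-1}(1-s)^2}{\ch(s,1)(1+s^q)^{d+2}}\,,\qquad\text{where }\ \ch(s,1)=1-w_s+w_s\ln w_s\le1-w_s\,.
\]
It is continuous, with limits $2^{d-1}$ at $0$ and $1$ at $1$. As $s\to0$ we have $s^q=o(w_s)$, so $\phi(s)>2^{d-1}$ for small $s$. The choice $\alpha=1/2$ gives $\ch(s,1)\ge(1-\sqrt s)^2/2$, whence $\phi(s)\le2^d(1+\sqrt s)^2/(1+s^q)^{d+2}<2^d$. The supremum is thus attained and lies in $(2^{d-1},2^d)$. Finally, \eqref{eq:power} holds because $V$ is symmetric and homogeneous of degree one, and $K_d\ge1$.
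\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
(i) Let $\|x\|\le A$ and $0<u\le2A$. If $\|x\|+u\le A$, the first component of $\mu$ gives mass $\rho u^d$ to $\cB(x,u)$. Otherwise, write $x=\|x\|z$ with $\|z\|=1$. The point $(A-u/8)z$ is within distance $7u/8$ of $x$. So the ball of radius $u/8$ around it lies both in $\cB(x,u)$ and in the shell that carries the second component. Its mass is at least $(1-\rho A^d)(u/(8A))^d=\rho u^d$. This proves Assumption~\ref{ass}(i). The regression function is continuous, equals $\pm(h-\|\cdot-a_j\|)$ on $B_j$, and vanishes outside the balls. It is therefore $1$-Lipschitz along every segment. The variance bounds were noted after \eqref{eq:Y}.

(ii) Let $\P_\ast$ be the law of the sample when $B_j$ has label $w$. Given $X\in B_j$, the map $Z\mapsto Y$ is one-to-one and does not depend on the label. Hence $\Lambda_i:=\ln(\mathrm d\P_\ast/\mathrm d\P_i)$ is a sum of $n$ independent copies of
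\[
\mathbf 1_{X\in B_j}\left(Z\ln\frac w{v_i}+(1-Z)\ln\frac{1-wp(X)}{1-v_ip(X)}\right).
\]
Under $\P_\ast$ and given $X\in B_j$, this variable has mean $p(X)\kl(w,v_i)+O(p(X)^2)$ and second moment $O(p(X))$, with constants depending on $s$ and $w$ only. Moreover $p=O(h^2/\sigma^2)$, and
\[
n\int_{B_j}p\,\mathrm d\mu=\frac{4n\rho d}{(1-s)^2\sigma^2}\int_0^h(h-u)^2u^{d-1}\,\mathrm du=\frac{4I}{(1-s)^2}\,.
\]
Choose $c>0$ with $b_i-3c\ge4\kl(w,v_i)/(1-s)^2$ for $i=1,2$. For $C$ large, $\Lambda_i$ has mean at most $(b_i-2c)I$ and variance $O(I)$ under $\P_\ast$, so Chebyshev's inequality gives $\P_\ast(\Lambda_i>(b_i-c)I)\le1/4$. With $E_i:=\{|\hat r_n(x)-r_i(x)|>t_i\}$, we obtain
\[
e^{(b_i-c)I}\P_i(E_i)\ge\P_\ast\big(E_i\cap\{\Lambda_i\le(b_i-c)I\}\big)\ge\P_\ast(E_i)-\tfrac14\,.
\]
Since $r_2(x)-r_1(x)=2g(x)>t_1+t_2$, one of $E_1,E_2$ always occurs. Adding the two inequalities gives \eqref{eq:twopoint}.
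\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first choose $s\in(0,1)$, $w>0$ and $\kappa\in\{\sqrt s,1\}$ such that
\[
\Phi:=\left(\frac{8K\kappa^2\,\kl(w,s)}{(1-s)^2}\right)^q+\left(\frac{8K\,\kl(w,1)}{(1-s)^2}\right)^q<2\,.
\]
This is possible in each case, by Lemma~\ref{lem:const} and the identity $\kl(1,s)=\ln(1/s)-1+s$.
\begin{enumerate}
\item[(a)] For $\kappa=1$ and $w=w_s$, $\Phi=2(K/V(s,1))^q$ tends to $2K^q<2$ as $s\to1$.
\item[(b)] For $\kappa=\sqrt s$ and $w=w_s$, $\Phi=(1+s^q)(K/V(s,1))^q$, which is less than $2$ for some $s$ by \eqref{eq:Kd}.
\item[(c)] For $\kappa=1$ and $w=1$, $\Phi$ tends to $(4K)^q<2$ as $s\to1$.
\item[(d)] For $\kappa=\sqrt s$ and $w=1$, $\Phi$ tends to $0$ as $s\to0$.
\end{enumerate}
By continuity, we can pick $b_1,b_2$ as in Proposition~\ref{prop:lower}, and $\zeta\in(0,1)$, such that
\[
(2K\kappa^2b_1)^q+(2Kb_2)^q=2(1-\zeta)\,,
\]
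with $b_1=b_2$ in cases (a) and (b), and $b_2\le b_1$ in cases (c) and (d). Set $\vartheta=b_2/b_1$. All these numbers depend on $d$ and $K$ only.

Define $h$ by $b_1I=\ell$. Then
\begin{equation}\label{eq:h}
\Big(\frac h\sigma\Big)^{d+2}=\frac{\gamma}{2b_1}\cdot\frac{\ell}{n\rho\sigma^d}\,,\qquad(\rho h^d)^{\frac{d+2}d}=\frac\gamma{2b_1}\cdot\frac{\rho^{2/d}\sigma^2\ell}n\,.
\end{equation}
If $C\le\ell\le n_{\rho,\sigma}/C$ with $C$ large, then $I$ is large while $h/\sigma$ and $\rho h^d$ are small. In particular $h\le A/4$, and Proposition~\ref{prop:lower} applies. The two levels are $\ell=b_1I$ and $\vartheta\ell=b_2I$, and the two errors are
\[
t_1:=\tau_K(\kappa\sigma,\ell)=h(2K\kappa^2b_1)^q\,,\qquad t_2:=\tau_K(\sigma,\vartheta\ell)=h(2Kb_2)^q\,.
\]
Thus \eqref{eq:twopoint} holds on the core $\{x:\|x-a_j\|<\zeta h\}$ of $B_j$, which has mass $\rho\zeta^dh^d$.

Take $M=1$. The labels $s$ and $1$ give laws in $\cF_{\rho,\kappa\sigma}$ and $\cF_{\rho,\sigma}$ respectively. If an estimate were $K$-accurate at both pairs, \eqref{eq:twopoint} at $x=a_1$ would give $2\ge e^{cI}/2$, which is false for large $C$. If it were $K$-accurate on average at both pairs, integration over the core would give $2\ge\rho\zeta^dh^de^{cI}/2$. By \eqref{eq:h}, this is false under \eqref{eq:extra} for large $C$.

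It remains to remove \eqref{eq:extra} when $\kappa=1$. Take a maximal family $a_1,\dots,a_M$. The balls of radius $2h$ around these points cover $\cB(0,A/4)$, so $Mh^d\ge(A/8)^d$. The cores then have total mass at least $c':=(\zeta/8)^d/(1+8^d)$. Draw the labels independently and uniformly in $\{s,1\}$. For $x$ in the core of $B_j$, conditioning on the other labels and using \eqref{eq:twopoint} shows that
\[
\sum_{i=1}^2e^{b_iI}\,\P\big(|\hat r_n(x)-r(x)|>t_i\big)
\]
has average at least $e^{cI}/4$ over the labels. All these laws belong to $\cF_{\rho,\sigma}$. Integrating in $x$, accuracy on average at both pairs would give $2\ge c'e^{cI}/4$, which is false for large $C$.
\end{proof}

\subsection{Proofs from Section~\ref{sec:base}}

\begin{proof}[Proof of Lemma~\ref{lem:psi}]
It is enough to find $\beta_1,\beta_2>0$ with $\beta_1v_1+\beta_2v_2=J$ such that
\begin{equation}\label{eq:product}
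p_1>0\,,\qquad p_2>0\,,\qquad p_1^{\alpha_1}p_2^{\alpha_2}\ge1\qquad\text{on }\R\,.
\end{equation}
Indeed, let $y_0<0$ be the minimizer of $p_1$, and put $\psi(y):=\alpha_1\ln p_1(y\vee y_0)$. This function is continuous and non-decreasing, and $e^{\psi/\alpha_1}\le p_1$. Also $e^{-\psi(y)/\alpha_2}\le p_2(y\vee y_0)\le p_2(y)$, because $p_2$ decreases on $(-\infty,0]$.

Assume first that $\Delta:=v_2-v_1\ne0$. Set $G:=v_1^{\alpha_1}v_2^{\alpha_2}$, $H:=\alpha_1v_1+\alpha_2v_2-G=J\Delta^2/4$, and
\[
c_1:=\frac{v_2-G}{\alpha_1\Delta}\,,\qquad c_2:=\frac{G-v_1}{\alpha_2\Delta}\,,\qquad P_i(y):=(1-y)^2+2c_iy(1-y)+\frac G{v_i}\,y^2\,.
\]
Direct computation gives
\begin{equation}\label{eq:identities}
\alpha_1(c_1-1)=-\alpha_2(c_2-1)=\frac H\Delta\,,\qquad\alpha_1c_1v_1+\alpha_2c_2v_2=G\,.
\end{equation}
Writing $v_2/v_1=e^{2u}$, we also find
\[
c_i\sqrt{\frac{v_i}G}=\frac{\sinh(\alpha_iu)}{\alpha_i\sinh u}\in(0,1)\,.
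\]
So $P_i$ is a positive definite quadratic form evaluated at $(1-y,y)$. It is therefore positive, and so is its leading coefficient $A_i:=1-2c_i+G/v_i$.

Consider $F:=\alpha_1\ln P_1+\alpha_2\ln P_2$. Clearly $F(0)=F(1)=0$, and \eqref{eq:identities} yields
\[
F'(0)=2\sum_i\alpha_i(c_i-1)=0\,,\qquad F'(1)=2\sum_i\alpha_i\Big(1-\frac{c_iv_i}G\Big)=0\,.
\]
By Rolle's theorem, $F'$ has a third zero $\xi\in(0,1)$. Now $P_1P_2F'$ is a cubic polynomial with leading coefficient $2A_1A_2$, so it equals $2A_1A_2\,y(y-\xi)(y-1)$. The minimum of $F$ is thus attained at $0$ or $1$, which proves that $F\ge0$.

Let $\beta_i:=4\alpha_iA_i/\Delta^2$. Since $P_i(y)=1+2(c_i-1)y+A_iy^2$, the first identity in \eqref{eq:identities} gives $p_i(y)=P_i(2y/\Delta)$, and \eqref{eq:product} follows. The second gives $\sum_i\alpha_iA_iv_i=H$, that is, $\beta_1v_1+\beta_2v_2=J$.

Finally, take $v_1=1$ and let $v_2\to1$. The coefficients $\beta_i$ stay bounded, so they converge along a subsequence. The limiting polynomials are non-negative and satisfy $p_1^{\alpha_1}p_2^{\alpha_2}\ge1$. Hence they are positive, and their leading coefficients are positive because $J\ne0$. This settles the case $v_1=v_2=1$. For $v_1=v_2=v$, replace $y$ by $y/v$.
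\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:base}]
Write $W=W(h)$ and $\theta_i:=\alpha_iL_i+(\beta_i\tilde v_i-J)W$ for $i=1,2$. For $1\le i\le n$, let $\varepsilon_i=Y_i-r(X_i)$ and $\xi_i:=Y_i-r(x)-h$. When $\omega_i>0$, the Lipschitz property gives
\begin{equation}\label{eq:bias}
-2h\le\xi_i-\varepsilon_i\le-\omega_i\,.
\end{equation}
As $\psi$ is non-decreasing, $T>r(x)+h$ implies the event $E:=\{\sum_i\psi(\omega_i\xi_i)\ge\theta_1\}$.

Suppose that $\sigma^2\le v_1$. By Lemma~\ref{lem:psi}, conditional independence and \eqref{eq:bias},
\[
\E_{\mathbf X}\exp\Big(\frac1{\alpha_1}\sum_i\psi(\omega_i\xi_i)\Big)\le\prod_i\E_{\mathbf X}\,p_1(\omega_i\xi_i)\le\exp\Big(\frac{\beta_1(\sigma^2+4h^2)-J}{\alpha_1}\,W\Big)\le e^{\theta_1/\alpha_1-L_1}\,.
\]
Markov's inequality gives $\PX(E)\le e^{-L_1}$.

For the polynomial bound, use $\psi(y)\le Jy+\beta_1y^2$, \eqref{eq:bias} and its consequence $\xi_i^2\le2\varepsilon_i^2+8h^2$. On $E$,
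\[
J\sum_i\omega_i\varepsilon_i+2\beta_1\sum_i\omega_i^2\varepsilon_i^2\ge\alpha_1L_1+\beta_1v_1W\,.
\]
Since $L_1\ge1$, either $\sum_i\omega_i^2\varepsilon_i^2\ge v_1W/4$ or $J\sum_i\omega_i\varepsilon_i\ge\alpha_1+\beta_1v_1W/2$. The first event has conditional probability at most $4\sigma^2/v_1$. The positivity of $p_1$ gives $J^2\le4\alpha_1\beta_1$, so by Chebyshev's inequality the second has conditional probability at most
\[
\frac{J^2\sigma^2W}{(\alpha_1+\beta_1v_1W/2)^2}\le\frac{J^2\sigma^2}{2\alpha_1\beta_1v_1}\le\frac{2\sigma^2}{v_1}\,.
\]

For the lower deviations, let $\check\psi(y):=-\psi(-y)$, so that $e^{\check\psi(y)/\alpha_2}\le1+(Jy+\beta_2y^2)/\alpha_2$. By \eqref{eq:budget} and $\beta_1\tilde v_1+\beta_2\tilde v_2=J$, we have $\theta_1+\theta_2\le0$. Therefore $T<r(x)-h$ implies
\[
\sum_i\check\psi\big(\omega_i(r(x)-Y_i-h)\big)>-\theta_1\ge\theta_2\,.
\]
This is the event $E$ for the responses $-Y_i$, with $\check\psi$ in place of $\psi$ and index $2$ in place of index $1$. The same argument concludes.
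\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
(i) Since $U$ is continuous and non-decreasing, every finite $a\in(0,\hat a_L]$ belongs to the set defining $\hat a_L$. Taking $y=\nu_L(t)$ and $a=y/t^d$ gives $U(t)\ge\nu_L(t)$.

(ii) Let $a_\star:=2e^{-2\eta}\rho n/\gamma$ and $y_\star:=a_\star t_\star^d$, so that $t_\star^2y_\star=2K\sigma^2L$. Up to factors bounded above and below in terms of $d$, the ratios $(y_\star/L)^{d+2}$ and $(y_\star/n)^{d+2}$ are equal to $(n\rho\sigma^d/L)^2$ and $(\rho^{2/d}\sigma^2L/n)^d$ respectively. Hence $2^dm_L\le y_\star\le n'$ for $C_0$ large, and \eqref{eq:design} holds as soon as $\hat a_L\ge a_\star$.

Assumption~\ref{ass}(i) implies $\mu(\cB(x,u))\ge\min\{1,\rho u^d\}$ for all $u>0$. So, if $\rho h^d\le1$,
\[
\E\,U(h)=2n\int_0^1(1-z)\,\mu(\cB(x,zh))\,\mathrm dz\ge\frac{2\rho nh^d}\gamma\,.
\]
For each integer $l\ge0$ such that $y_l:=e^{l\eta}m_L\le e^\eta n'$, define $h_l$ by $2\rho nh_l^d/\gamma=e^\eta y_l$. Then $\rho h_l^d\le e^{2\eta}/2\le1$. As $U(h_l)$ is a sum of independent variables with values in $[0,1]$, Chernoff's method gives
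\[
\P(U(h_l)<y_l)\le\exp\big(\eta y_l-(1-e^{-\eta})e^\eta y_l\big)\le e^{-\eta^2y_l/2}\le e^{-L-l\eta}\,,
\]
where we used $m_L\ge2L/\eta^2$ and $L\geq1$. These probabilities add up to at most $2e^{-L}/\eta$. Suppose that none of the events occurs, let $y\in[m_L,n']$, and choose $l$ with $y\le y_l\le e^\eta y$. Then $y/a_\star\ge h_l^d$, so $U((y/a_\star)^{1/d})\ge y_l\ge y$. This shows that $\hat a_L\ge a_\star$.
\end{proof}

\subsection{Proofs from Section~\ref{sec:sigma}}

\begin{proof}[Proof of Lemma~\ref{lem:adm}]
Let $t=(t_j+t_k)/2$ and $h=\lambda t$. We have $\nu_L(h)\ge\nu_L(t)\ge m_L$. Since $\lambda\le2$ and $K\le2^d$,
\[
8h^2\le32t^2=\frac{64KL}{\nu_L(t)}\,v(t)\le\eta^{d+2}v(t)\,.
\]
We use \eqref{eq:power} if $K=K_d$, and $V(v,v)=v$ if $j=k$. The subadditivity of $z\mapsto z^q$ and the concavity of $v^q$ then give
\[
V\big(v(t_j)+8h^2,\,v(t_k)+8h^2\big)\le K\left(\frac{v(t_j)^q+v(t_k)^q}2+\eta\,v(t)^q\right)^{d+2}\le K(1+\eta)^{d+2}v(t)\,.
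\]
Multiplied by $2L$, the right-hand side is at most $\lambda^2f_L(t)\le f_L(h)$, and $f_L(h)\le W(h)$ by Lemma~\ref{lem:design}(i). This is \eqref{eq:A}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sigma}]
For either value of $K$, let $i:=\min\{j\in\cJ:v(t_j)\ge\sigma^2\}$, which depends on the sample only through $X_1,\dots,X_n$. On the event \eqref{eq:design}, every $j$ with $t_j\ge t_\star$ belongs to this set. Then $t_i\le e^\eta t_\star$, and so $u_i\le\lambda e^{3\eta}\tau_K(\sigma,L)$. By Lemma~\ref{lem:design}(ii), it remains to show that
\begin{equation}\label{eq:conditional}
\PX\big(|\hat r_n(x)-r(x)|>u_i\big)\le C_2\,e^{-(1-\eta)L}
\end{equation}
for some $C_2=C_2(\eta)$. For the estimate \eqref{eq:estimate-known}, this follows from Lemma~\ref{lem:base} because $h_{ii}\le u_i$.

For the estimate \eqref{eq:estimate}, let $\Omega$ be the event on which
\[
T_{jk}\le r(x)+h_{jk}\quad\text{and}\quad T_{kj}\ge r(x)-h_{jk}\qquad\text{for all }j\ge i,\ k\in\cJ\text{ with }|k-j|\le R\,.
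\]
Since $v(t)/t^2$ is non-decreasing, $v(t_{i+l})\ge e^{2l\eta}\sigma^2$ for $l\geq0$. By Lemma~\ref{lem:base} and the inequality $\min\{a,b\}\le a^{1-\eta}b^\eta$,
\[
\PX(\Omega^c)\le2(2R+1)\sum_{l\ge0}\min\{e^{-L},6e^{-2l\eta}\}\le\frac{12(2R+1)}{1-e^{-2\eta^2}}\,e^{-(1-\eta)L}\,.
\]
For all $j,k\in\cJ$, we have $j'\ge j$, $k'\ge k$ and $|j'-k'|\le R$. At most one of the two indices is modified, and $e^{-R\eta}\le\eta$, so
\[
h_{j'k'}\le(1+\eta)h_{jk}=\frac{u_j+u_k}2\,.
\]
On $\Omega$, every term of \eqref{eq:estimate} with $j=i$ is therefore at most $r(x)+u_i$, and every term with $k=i$ is at least $r(x)-u_i$. The first fact gives $\hat r_n(x)\le r(x)+u_i$, and the second gives $\hat r_n(x)\ge r(x)-u_i$. This proves \eqref{eq:conditional}.
\end{proof}

\subsection{Proofs from Section~\ref{sec:delta}}

\begin{proof}[Proof of Proposition~\ref{prop:delta}]
Fix $j,k\in\cJ$, and set
\[
L:=\max\{j,k\}\,,\qquad t:=\frac{t_j+t_k}2\,,\qquad h:=\lambda t\,,\qquad\Sigma:=\frac{(\sqrt j+\sqrt k)^2}2\le2L\,.
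\]
Since $t\ge t_L/2$, we have $\nu_L(t)\ge2^{-d}\nu_L(t_L)\ge m_L$. Since $f_L$ dominates $f_j$ and $f_k$, and $f_L^q$ is concave,
\[
f_L(t)\ge2^{d+1}\sigma^2\left(\frac{j^q+k^q}2\right)^{d+2}=\frac{\sigma^2}2\,(j^q+k^q)^{1/q}\ge\sigma^2\Sigma\,,
\]
where the last step uses $q\le1/2$. Lemma~\ref{lem:design}(i) then gives
\[
W(h)\ge f_L(h)\ge\max\{\lambda^2\sigma^2\Sigma,\ m_Lh^2\}\,.
\]
The levels $L_1=j+\eta^2k$ and $L_2=k+\eta^2j$ satisfy $\sqrt{L_1}+\sqrt{L_2}\le(1+\eta)(\sqrt j+\sqrt k)$. Consequently,
\[
\frac{(\sigma^2+8h^2)(\sqrt{L_1}+\sqrt{L_2})^2}{2W(h)}\le e^{2\eta}\Big(\lambda^{-2}+\frac{16L}{m_L}\Big)\le e^{-\eta}+\frac{\eta^3}4\le1\,,
\]
which is \eqref{eq:B}.

Now let $i$ be as in the statement. It belongs to $\cJ$ by Lemma~\ref{lem:design}(ii). By Lemma~\ref{lem:base}, the inequalities $T_{ik}\le r(x)+h_{ik}$ and $T_{ki}\ge r(x)-h_{ik}$ hold for all $k\in\cJ$, except on an event of probability at most
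\[
2\sum_{k\ge1}e^{-i-\eta^2k}\le2\eta^{-2}e^{-i}\,.
\]
When they hold, row $i$ and column $i$ of the min--max give $|\hat r_n(x)-r(x)|\le\lambda t_i$, as in the previous proof. Finally, Lemma~\ref{lem:design}(ii) with level $i$ and $K=2^d$ shows that $t_i\le t_\star\le e^\eta\tau_{2^d}(\sigma,i)$, except on an event of probability at most $2e^{-i}/\eta$. A union bound completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BG} A.~Ben-Hamou and A.~Guyader. On deviation probabilities in non-parametric regression with heavy-tailed noise. arXiv:2301.10498, 2023.

\bibitem{BPS} J.~Bettinger, F.~Portier, and A.~Saumard. On the pointwise and sup-norm errors for local regression estimators. arXiv:2507.07132, 2025.

\bibitem{CaiLow} T.~T. Cai and M.~G. Low. On adaptive estimation of linear functionals. \emph{Ann. Statist.}, 33(5):2311--2343, 2005.

\bibitem{Cat} O.~Catoni. Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 48(4):1148--1185, 2012.

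\bibitem{CL} M.~Chichignoud and J.~Lederer. A robust, adaptive M-estimator for pointwise estimation in heteroscedastic regression. arXiv:1207.4447, 2012.

\bibitem{DM} R.~Degenne and T.~Mathieu. Information lower bounds for robust mean estimation. arXiv:2403.01892, 2024.

\bibitem{DLLO} L.~Devroye, M.~Lerasle, G.~Lugosi, and R.~I. Oliveira. Sub-Gaussian mean estimators. \emph{Ann. Statist.}, 44(6):2695--2725, 2016.

\bibitem{Don} D.~L. Donoho. Statistical estimation and optimal recovery. \emph{Ann. Statist.}, 22(1):238--270, 1994.

\bibitem{Gai} S.~Ga\"iffas. On pointwise adaptive curve estimation with a degenerate random design. arXiv:math/0503715, 2005.

\bibitem{JN} A.~Juditsky and A.~Nemirovski. Near-optimal recovery of linear and $N$-convex functions on unions of convex sets. arXiv:1804.00355, 2018.

\bibitem{Kor} A.~Korostelev. A minimaxity criterion in nonparametric regression based on large-deviations probabilities. \emph{Ann. Statist.}, 24(3):1075--1083, 1996.

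\bibitem{KL} A.~P. Korostelev and S.~L. Leonov. Minimax Bahadur efficiency for small confidence levels. \emph{Problems Inform. Transmission}, 32(4):303--313, 1996.

\bibitem{LV} J.~C.~H. Lee and P.~Valiant. Optimal sub-Gaussian mean estimation in $\R$. In \emph{62nd IEEE Symposium on Foundations of Computer Science}, 2022.

\bibitem{Lep} O.~V. Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.}, 35(3):454--466, 1990.

\bibitem{LN} Y.~Li and M.~Neykov. Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744, 2026.

\bibitem{Nis} T.~Nishiyama. Tight lower bounds for $\alpha$-divergences under moment constraints and relations between different $\alpha$. arXiv:2105.12972, 2021.

\bibitem{PZ} B.~P.~G. van Parys and B.~Zwart. Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899, 2026.

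\bibitem{RRC} M.~Reiss, Y.~Rozenholc, and C.-A. Cuenod. Pointwise adaptive estimation for robust and quantile regression. arXiv:0904.0543, 2009.

\end{thebibliography}

\end{document}
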